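\documentclass{article}

\usepackage[english]{babel}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newenvironment{proof}[1][\!]{\noindent {\em Proof #1. }}{\hfill $\blacksquare$ \vskip 3pt}

\newcommand\mR{\mathbb{R}}
\newcommand\mRp{\mathbb{R}_{\geq 0}}
\newcommand\cK{\mathcal K}
\newcommand\cKL{\mathcal{KL}}

\title{Short proofs of robust output stability and input-to-output stability under monotone output dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\textbf{Abstract.} A Lyapunov function whose dissipation rate depends only on the output need not give uniform convergence of that output. For forward complete finite-dimensional systems with inputs, Chaillet, Karafyllis and Wang gave conditions for uniform robust output stability and for input-to-output stability, whose key requirement is that the quantity driving the dissipation does not increase in a suitable region. We derive both theorems, with unchanged hypotheses and conclusions, from one elementary scalar lemma. The input-to-output estimate comes with an explicit $\cKL$ function, so no majorization lemma is needed. We also prove their non-uniform attractivity theorem without Barb\u{a}lat's lemma, and show that its one-sided derivative bound is needed only where the quantity driving the dissipation is small, which answers a question of theirs.

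\section{Introduction}

Many control problems ask for the convergence of an output, such as a tracking or observation error, while the rest of the state may drift or even diverge. Partial stability \cite{VOR} and output stability \cite{SW99,KJ} formalize this objective. Input-to-Output Stability (IOS, \cite{SW99,SW00}) also accounts for disturbances: it bounds the output by a decaying function of the initial state plus a function of the input magnitude.

The Lyapunov functions available in such problems often satisfy only $\dot V\le-\rho(W)$, where $W$ measures the output. This inequality does not give a convergence time that is uniform over bounded sets of initial states \cite{OCS}. For systems without inputs, Karafyllis and Chaillet \cite{KC} recovered uniformity by adding the condition $\dot W\le 0$. Chaillet, Karafyllis and Wang \cite{CKW} then treated forward complete systems with inputs, in two main results. Their Theorem 1 gives uniform robust attractivity of the output when $\dot W\le0$ for small $W$, under a condition on large values of $W$. Their Theorem 3 gives IOS when both differential inequalities hold wherever $W$ dominates the input.

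The only proofs of these two theorems that we know of are those of \cite{CKW}. The IOS proof first bounds the overshoot and obtains a uniform convergence time by contradiction. It then takes the supremum, over all solutions, of a discontinuous cut-off of $W$, and checks that this supremum meets the hypotheses of a majorization lemma of Albertini and Sontag \cite[Lemma 15]{AS}. That lemma supplies the $\cKL$ function.

The purpose of this note is to give a direct argument. At any time $t$ at which $W$ is above the level set by the input, there is a number $z$ such that
\[
W(x(t))\le z\le W(x_0),\qquad t\rho(z)\le V(x_0).
\]
It follows that
\[
W(x(t))\le \big(1+V(x_0)\big)\max_{0\le z\le W(x_0)}\frac{z}{1+t\rho(z)}.
\]
The right-hand side does not depend on the input, vanishes with $W(x_0)$, and decreases to zero in $t$. This one inequality replaces the convergence time, the cut-off, the supremum over solutions and the majorization lemma. The underlying principle, which is to use the monotonicity of a truncation of $W$ and then integrate the inequality for $V$, comes from \cite{KC,CKW}. Our contribution is to condense it into the single value $z$ and to read the $\cKL$ function off directly.

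Section \ref{sec-robust} contains the scalar lemma that produces $z$. In Section \ref{sec-uniform} we deduce \cite[Theorem 1]{CKW} from it. In Section \ref{sec-nonuniform} we prove a stronger form of the non-uniform result \cite[Theorem 2]{CKW}. Section \ref{sec-IOS} proves \cite[Theorem 3]{CKW} and can be read right after the lemma. Our theorems are numbered as in \cite{CKW}. Beyond elementary real analysis, the only outside result we use is the boundedness of finite-time reachable sets. As in \cite{CKW}, it serves only for the last assertion of Theorem \ref{thm-1}.

\vspace{3mm}
\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum norm. Measurable signals with values in $D$ form the set $L^\infty(\mRp;D)$ when essentially bounded, and $L^\infty_{loc}(\mRp;D)$ when locally so. A function $\rho:\mRp\to\mRp$ is positive definite if it vanishes at $0$ and nowhere else. It is of class $\cK$ if it is also continuous and strictly increasing, and of class $\cK_\infty$ if it is moreover unbounded. We write $\beta\in\cKL$ when each $\beta(\cdot,t)$ is of class $\cK$ and each $\beta(s,\cdot)$ is continuous and non-increasing with limit zero. For a continuous $F:\mR^n\to\mRp$, we set
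\[
\overline F(s):=s+\max_{|x|\le s}F(x),\quad \forall s\ge0.
\]
This function is continuous and strictly increasing, with $\overline F(0)=F(0)$.

\section{Robust stability}\label{sec-robust}

We work in the setting of \cite{CKW}, with the system
\begin{equation}\label{sys}
\dot x=f(x,d),\qquad y=h(x).
\end{equation}
The input takes values in a non-empty set $D\subseteq\mR^m$. The maps $f:\mR^n\times D\to\mR^n$ and $h:\mR^n\to\mR^k$ are continuous, $h(0)=0$, and $f$ is Lipschitz in $x$ on $S\times K$ whenever $S\subseteq\mR^n$ is compact and $K\subseteq D$ is bounded. The system is always assumed forward complete: each $x_0\in\mR^n$ and each $d\in L^\infty_{loc}(\mRp;D)$ generate a solution $x(\cdot)$ and an output $y(\cdot)$ defined on $\mRp$. In the present section we also require $f(0,d)=0$ for every $d\in D$.

\begin{definition}[Output stability notions]
With inputs ranging over $L^\infty_{loc}(\mRp;D)$, system \eqref{sys} is called
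\begin{itemize}
\item \emph{Robustly Globally Output Attractive (RGOA)} if $y(t)\to0$ along every solution;
\item \emph{Uniformly RGOA (URGOA)} if, given $\varepsilon,R>0$, some $T>0$ is such that $|y(t)|\le\varepsilon$ for all inputs whenever $|x_0|\le R$ and $t\ge T$;
\item \emph{robustly Lyapunov output stable} if, given $\varepsilon>0$, some $\delta>0$ is such that $|y(t)|\le\varepsilon$ for all inputs whenever $|x_0|\le\delta$ and $t\ge0$;
\item \emph{robustly Lagrange output stable} if, given $R>0$, the values $|y(t)|$ have a common bound over all inputs, all $|x_0|\le R$ and all $t\ge0$;
\item \emph{Uniformly Robustly Globally Asymptotically Output Stable (URGAOS)} if it has the last three properties.
\end{itemize}
\end{definition}

Lagrange output stability is obtained in \cite[Theorem 1]{CKW} under an additional hypothesis.

\begin{assumption}[Compact input set]\label{ass}
$D$ is compact and $f$ is locally Lipschitz in $(x,d)$.
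\end{assumption}

We use it only through the following classical property of forward complete systems.

\begin{proposition}[Bounded reachable sets, {\cite[Proposition 5.1]{LSW}}]\label{prop-reach}
Let \eqref{sys} be forward complete and satisfy Assumption \ref{ass}. Then, for all $R,T>0$, the states $x(t)$ with $|x_0|\le R$, $t\in[0,T]$ and $d\in L^\infty_{loc}(\mRp;D)$ form a bounded set.
\end{proposition}

Given $V,W\in C^1(\mR^n;\mRp)$ and a solution of \eqref{sys}, we always write
\[
v(t):=V(x(t)),\qquad w(t):=W(x(t)).
\]
These functions are locally absolutely continuous. Both main theorems rest on the next lemma about such pairs.

\begin{lemma}[A value of small dissipation]\label{lem}
Let $v,w:\mRp\to\mRp$ be locally absolutely continuous, let $\rho:\mRp\to\mRp$ be continuous, and let $-\infty<c<r\le+\infty$. Assume that, almost everywhere,
\[
w>c\ \Rightarrow\ \dot v\le-\rho(w),\qquad\qquad c<w<r\ \Rightarrow\ \dot w\le0.
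\]
Then, for each $t\ge0$ with $w(t)>c$, there exists $z\in w([0,t])$ such that
\begin{equation}\label{key}
\min\{w(t),r\}\le\min\{z,r\}\le w(0),\qquad t\rho(z)\le v(0).
\end{equation}
\end{lemma}

\begin{proof}
The function $u:=\min\{\max\{w,c\},r\}$ is locally absolutely continuous. Near a time at which $c<w<r$, it equals $w$. At any other positive time it attains a global extremum, so $\dot u=0$ if this derivative exists. Hence $u$ is non-increasing.

If $w(t)>c$, then $u\ge u(t)>c$ on $[0,t]$, so $w>c$ and $u=\min\{w,r\}$ on that interval. Let $\tau$ minimize $\rho\circ w$ over $[0,t]$ and take $z:=w(\tau)$. Then \eqref{key} follows from $u(t)\le u(\tau)\le u(0)\le w(0)$ and $t\rho(z)\le\int_0^t\rho(w(s))\,ds\le v(0)-v(t)$.
\end{proof}

\subsection{Uniform notions}\label{sec-uniform}

The first main result of \cite{CKW} asks $W$ to be non-increasing below some level $r$.

\begin{theorem}[URGOA and URGAOS, {\cite[Theorem 1]{CKW}}]\label{thm-1}
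Let $V,W\in C^1(\mR^n;\mRp)$, $a\in\cK$, $r>0$ and a continuous positive definite function $\rho$ satisfy, for all $x\in\mR^n$ and $d\in D$,
\begin{gather}
\nabla V(x)f(x,d)\le-\rho(W(x)),\label{1-V}\\
W(x)<r\quad\Rightarrow\quad a(|h(x)|)\le W(x)\ \textrm{ and }\ \nabla W(x)f(x,d)\le0.\label{1-W}
\end{gather}
Let one of the following hold as well:
\begin{itemize}
\item[$i)$] $\liminf_{s\to+\infty}\rho(s)>0$;
\item[$ii)$] some $\zeta\in\cK_\infty$ and $Q\in C^1(\mR^n;\mRp)$ satisfy $W(x)\le\zeta(Q(x))$ and $\nabla Q(x)f(x,d)\le0$ for all $x\in\mR^n$ and $d\in D$.
\end{itemize}
Then \eqref{sys} is URGOA and robustly Lyapunov output stable. Under Assumption \ref{ass}, it is URGAOS.
\end{theorem}

Conditions $i)$ and $ii)$ serve the same purpose. Given any $\ell,R>0$, each provides a constant $\mu>0$ such that, along all solutions with $|x_0|\le R$ and for all $\tau\ge0$,
\begin{equation}\label{mu}
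w(\tau)\ge\ell\quad\Rightarrow\quad\rho(w(\tau))\ge\mu.
\end{equation}
Under $i)$, take the infimum of $\rho$ over $[\ell,+\infty)$. Under $ii)$, we have $w(\tau)\le\zeta(Q(x(\tau)))\le\zeta(Q(x_0))$, so the minimum of $\rho$ over $[\ell,\ell+\zeta(\overline Q(R))]$ will do.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-1}]
Fix $\varepsilon,R>0$, let $\ell:=\min\{r,a(\varepsilon)\}$, and let $\mu$ be as in \eqref{mu}. Given a solution and a time $t$, take $z$ from Lemma \ref{lem} with $c=-1$. By \eqref{key} and \eqref{1-W},
\[
w(0)<\ell\ \textrm{ or }\ z<\ell\quad\Rightarrow\quad w(t)<\ell\quad\Rightarrow\quad|y(t)|<\varepsilon.
\]
The first alternative holds for all $x_0$ near the origin, because \eqref{1-V} at $x=0$ gives $W(0)=0$. This proves robust Lyapunov output stability. The second holds if $|x_0|\le R$ and $t\ge T:=\overline V(R)/\mu$, by \eqref{mu} and $\rho(z)\le V(x_0)/t<\mu$. This proves URGOA.

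Under Assumption \ref{ass}, Proposition \ref{prop-reach} and the continuity of $h$ bound the outputs issued from $|x_0|\le R$ uniformly on $[0,T]$. After time $T$ they are bounded by $\varepsilon$. This gives robust Lagrange output stability, hence URGAOS.
\end{proof}

\subsection{Non-uniform attractivity}\label{sec-nonuniform}

When uniformity is not required, a one-sided bound on $\dot W$ can replace monotonicity. Conditions of this type go back to Salvadori (see \cite[Chapter I]{RHL}). In \cite[Theorem 2]{CKW}, which relies on the extension of Barb\u{a}lat's lemma from \cite{KC}, one assumes either an upper bound on $\dot W$ where $W<r$, or a lower bound on the whole state space. That paper asks whether the lower bound can also be restricted to $W<r$. The case $\sigma=-1$ below shows that it can.

\begin{theorem}[RGOA from a local one-sided bound]\label{thm-2}
Let $V,W,Q\in C^1(\mR^n;\mRp)$, $a\in\cK$, $r>0$, $\sigma\in\{-1,1\}$, a continuous function $\gamma:\mRp\to\mRp$ and a continuous positive definite function $\rho$ satisfy, for all $x\in\mR^n$ and $d\in D$,
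\begin{gather}
\nabla V(x)f(x,d)\le-\rho(W(x)),\qquad\nabla Q(x)f(x,d)\le0,\label{2-V}\\
W(x)<r\quad\Rightarrow\quad a(|h(x)|)\le W(x)\ \textrm{ and }\ \sigma\nabla W(x)f(x,d)\le\gamma(Q(x)).\label{2-W}
\end{gather}
If $\liminf_{s\to+\infty}\rho(s)>0$, or if $W\le\zeta\circ Q$ for some $\zeta\in\cK_\infty$, then \eqref{sys} is RGOA.
\end{theorem}

The proof differentiates a primitive of $\rho$ along the saturated signal $\min\{w,r\}$, which also appears in \cite[Proposition 6]{CKW}. For power functions, this is a familiar device in connection with Barb\u{a}lat's lemma; see \cite{TAO} and \cite[Lemma 6]{FW}.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-2}]
Fix a solution. Let $M$ be the maximum of $\gamma$ on $[0,Q(x_0)]$, and set $u:=\min\{w,r\}$ and $G(s):=\int_0^s\rho(z)\,dz$. As in the proof of Lemma \ref{lem}, $\dot u=0$ almost everywhere on $\{w\ge r\}$. Thus \eqref{2-V}-\eqref{2-W} give, almost everywhere,
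\[
\frac{d}{dt}\,\sigma G(u)=\sigma\rho(u)\dot u\le M\rho(w)\le-M\dot v.
\]
The functions $v$ and $Mv+\sigma G(u)$ are non-increasing and bounded below, so both converge. Hence $G(u)$ converges. Since $G$ is continuous and strictly increasing on $[0,r]$, $u$ has a limit $L\ge0$. If $L>0$, then $w\ge L/2$ at all large times. Condition $i)$ or $ii)$ holds, so \eqref{mu} with $\ell=L/2$ gives $\dot v\le-\mu<0$ at almost all large times, which contradicts $v\ge0$. Therefore $w(t)\to0$, and $y(t)\to0$ by \eqref{2-W}.
\end{proof}

\section{IOS with an explicit estimate}\label{sec-IOS}

Inputs may now move the state away from the origin. Following \cite[Section 3]{CKW}, we take $D$ closed with $0\in D$, and weaken the equilibrium condition to $f(0,0)=0$. The other standing hypotheses on \eqref{sys} remain in force. Assumption \ref{ass} is not imposed.

\begin{definition}[p-IOS and IOS]
Let $\gamma:\mRp\to\mRp$ be continuous and non-decreasing. System \eqref{sys} is \emph{practically Input-to-Output Stable (p-IOS) with gain $\gamma$} if some $\beta_0\in\cKL$ satisfies
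\[
|y(t)|\le\beta_0(|x_0|,t)+\gamma(\|d\|_\infty)
\]
for all $x_0\in\mR^n$, $d\in L^\infty(\mRp;D)$ and $t\ge0$. It is \emph{IOS} if this holds with $\gamma(0)=0$.
\end{definition}

The next statement is the second main result of \cite{CKW}, supplemented with formula \eqref{beta}.

\begin{theorem}[p-IOS and IOS, {\cite[Theorem 3]{CKW}}]\label{thm-3}
Let $V,W\in C^1(\mR^n;\mRp)$ with $W(0)=0$, $a\in\cK_\infty$, a continuous non-decreasing function $\chi:\mRp\to\mRp$ and a continuous positive definite function $\rho$ satisfy, for all $x\in\mR^n$ and $d\in D$,
\begin{gather}
a(|h(x)|)\le W(x),\label{3-h}\\
W(x)\ge\chi(|d|)\quad\Rightarrow\quad\nabla V(x)f(x,d)\le-\rho(W(x))\ \textrm{ and }\ \nabla W(x)f(x,d)\le0.\label{3-VW}
\end{gather}
Then the function
\begin{equation}\label{beta}
\beta(s,t):=\big(1+\overline V(s)\big)\max_{0\le z\le\overline W(s)}\frac{z}{1+t\rho(z)}
\end{equation}
is of class $\cKL$ and, for all $x_0\in\mR^n$, $d\in L^\infty(\mRp;D)$ and $t\ge0$,
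\begin{equation}\label{est}
W(x(t))\le\max\big\{\beta(|x_0|,t),\,\chi(\|d\|_\infty)\big\}.
\end{equation}
Consequently, \eqref{sys} is p-IOS with gain $a^{-1}\circ\chi$, and it is IOS when $\chi(0)=0$.
\end{theorem}

As in \cite{CKW}, $V$ need not vanish at the origin, $\rho$ need not be monotone and may tend to zero at infinity, and the state may be unbounded.

\vspace{3mm}
\begin{proof}[of Theorem \ref{thm-3}]
By \eqref{3-VW}, Lemma \ref{lem} applies with $c=\chi(\|d\|_\infty)$ and $r=+\infty$. If $w(t)>c$, it gives $z\le W(x_0)$ such that
\[
w(t)\le z\le\frac{1+V(x_0)}{1+t\rho(z)}\,z\le\beta(|x_0|,t).
\]
This proves \eqref{est}.

We check that $\beta\in\cKL$. It is continuous, as one sees by writing $z=\theta\,\overline W(s)$ with $\theta\in[0,1]$. It is non-increasing in $t$, and it vanishes at $s=0$ because $\overline W(0)=0$. It is strictly increasing in $s$, since its first factor is, while the second is non-decreasing and positive for $s>0$. Finally, for $0<\varepsilon<\overline W(s)$, the quotient in \eqref{beta} is at most $\varepsilon$ on $[0,\varepsilon]$, and it tends to zero uniformly on $[\varepsilon,\overline W(s)]$ as $t\to+\infty$, since $\rho$ has a positive minimum there. So $\beta(s,t)\to0$.

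By \eqref{3-h} and \eqref{est}, p-IOS holds with $\beta_0=a^{-1}\circ\beta$ and $\gamma=a^{-1}\circ\chi$.
\end{proof}

\vspace{3mm}
When $\rho\in\cK_\infty$, the inequality $t\rho(z)\le V(x_0)$ can simply be solved for $z$. We illustrate this on the system of \cite[Example 1]{CKW}.

\begin{example}[An explicit decay rate]
Let
\[
\dot x_1=\frac{x_1}{1+|x_1|},\qquad\dot x_2=\frac{-x_2+d}{\sqrt{1+x_1^2}},\qquad y=x_2.
\]
The functions $V(x)=\frac12x_2^2\sqrt{1+x_1^2}$ and $W(x)=x_2^2$ chosen in \cite{CKW} satisfy
\[
\dot V\le-\frac{x_2^2}{2}+x_2d\le-\frac W4+d^2,\qquad\dot W=\frac{2(x_2d-x_2^2)}{\sqrt{1+x_1^2}}.
\]
Thus \eqref{3-VW} holds with $\chi(s)=8s^2$ and $\rho(z)=z/8$. The value $z$ in the preceding proof is at most $\min\{W(x_0),8V(x_0)/t\}$, so
\[
|y(t)|\le\max\left\{|y(0)|\min\left\{1,\frac{2(1+x_1(0)^2)^{1/4}}{\sqrt t}\right\},\ 2\sqrt2\,\|d\|_\infty\right\},\quad\forall t>0.
\]
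\end{example}

\section{Conclusion and perspectives}

The URGAOS and IOS conditions of \cite{CKW} correspond to two choices of the levels $c$ and $r$ in one scalar lemma, and the $\cKL$ function in the IOS estimate can be written down from $V$, $W$ and $\rho$. The same saturation gives the non-uniform theorem, with either one-sided bound on $\dot W$ imposed only for small $W$.

We have treated finite-dimensional systems only, but Lemma \ref{lem} makes no reference to the state space. It can be applied to a delay equation or a partial differential equation whenever the functionals $V$ and $W$ are locally absolutely continuous along solutions and satisfy its two inequalities. Turning it into a $\cKL$ estimate then requires upper bounds playing the roles of $\overline V$ and $\overline W$, which compactness no longer provides.

\begin{thebibliography}{99}

\bibitem{AS} F.~Albertini and E.~D. Sontag. Continuous control-Lyapunov functions for asymptotically controllable time-varying systems. {\em International Journal of Control}, 72:1630--1641, 1999.

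\bibitem{CKW} A.~Chaillet, I.~Karafyllis, and Y.~Wang. Robust output stability and input-to-output stability based on output dissipation. arXiv:2506.10479, 2025.

\bibitem{FW} B.~Farkas and S.-A. Wegner. Variations on Barb\u{a}lat's lemma. {\em American Mathematical Monthly}, 123:825--830, 2016. arXiv:1411.1611.

\bibitem{KC} I.~Karafyllis and A.~Chaillet. Lyapunov conditions for uniform asymptotic output stability and a relaxation of Barb\u{a}lat's lemma. {\em Automatica}, 132, 2021. arXiv:2012.07607.

\bibitem{KJ} I.~Karafyllis and Z.-P. Jiang. {\em Stability and Stabilization of Nonlinear Systems}. Springer, 2011.

\bibitem{LSW} Y.~Lin, E.~D. Sontag, and Y.~Wang. A smooth converse Lyapunov theorem for robust stability. {\em SIAM Journal on Control and Optimization}, 34:124--160, 1996.

\bibitem{OCS} J.~Or{\l}owski, A.~Chaillet, and M.~Sigalotti. Counterexample to a Lyapunov condition for uniform asymptotic partial stability. {\em IEEE Control Systems Letters}, 4:397--401, 2020.

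\bibitem{RHL} N.~Rouche, P.~Habets, and M.~Laloy. {\em Stability Theory by Liapunov's Direct Method}. Springer, 1977.

\bibitem{SW99} E.~D. Sontag and Y.~Wang. Notions of input to output stability. {\em Systems \& Control Letters}, 38:235--248, 1999.

\bibitem{SW00} E.~D. Sontag and Y.~Wang. Lyapunov characterizations of input to output stability. {\em SIAM Journal on Control and Optimization}, 39:226--249, 2000.

\bibitem{TAO} G.~Tao. A simple alternative to the Barb\u{a}lat lemma. {\em IEEE Transactions on Automatic Control}, 42:698, 1997.

\bibitem{VOR} V.~I. Vorotnikov. {\em Partial Stability and Control}. Birkh\"auser, 1998.

\end{thebibliography}

\end{document}
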